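# PIECEWISE CONTINUOUS SOLUTIONS OF MONOTONE VARIATIONAL INEQUALITIES: THE WEAK\*-CONTINUOUS CASE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let a monotone operator, bounded by 1 on the unit ball of a Hilbert space, depend weakly continuously on a parameter from a metric space. We ask into how many pieces the parameter space must be cut so that the Minty variational inequality has a continuous $\varepsilon$-solution on each piece. We prove that $3e^{\pi/(2\varepsilon)}$ pieces always suffice. We construct one family of affine operators on $\ell_2$, parametrized by $[0,1]$, which needs more than $e^{\pi/(2\varepsilon)}/80$ pieces for every $\varepsilon>0$. For gradients of convex functions the worst case is exactly $\lceil 1/\varepsilon\rceil$.

In particular, Georgiev's parametric variational principle, which would give one piece, fails under its stated weak\*-continuity assumption. So does its application to Nash equilibria. In a certain separable reflexive space no finite number of pieces suffices. On a certain weakly compact subset of $\ell_1(\ell_2)$, exact solutions of slightly perturbed problems can need uncountably many pieces.

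2020 *Mathematics Subject Classification*: 49J40, 47J20, 54C65.

*Key words*: variational inequalities, monotone operators, variational principles, continuous selections, Hilbert transform, Nash equilibrium.

## 1. Preliminaries

The variational principles of Ekeland [4] and Borwein–Preiss [1] produce an exact minimizer after a small perturbation. Their parametric versions [7], [15], [3] make this minimizer a continuous function of a parameter, and [8] treats monotone variational inequalities in the same way. These results assume equi-continuity or equi-lower semicontinuity in the parameter.

Deville and Procházka [3] showed that such assumptions cannot simply be omitted. Georgiev [9] observed that their examples are not differentiable, and proposed that for single-valued monotone operators pointwise weak\*-continuity is enough. Here we determine how much continuity of the solutions this hypothesis gives.

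Throughout, $X$ is a metrizable space and $Y$ is a non-empty, bounded, closed and convex subset of a real Banach space $E$. The hypotheses of [9] on $A:X\times Y\to E^*$ are:

(a) each $A(x,\cdot)$ is monotone, and is weak\*-continuous on the finite dimensional sections of $Y$;

(b) each $A(\cdot,y)$ is weak\*-continuous.

We write $\|A\|=\sup_{x,y}\|A(x,y)\|$ and
$$G(x,z)=\sup_{y\in Y}\langle A(x,y),z-y\rangle .$$
The function $G(x,\cdot)$ is convex, and monotonicity gives
$$G(x,z)\le \sup_{y\in Y}\langle A(x,z),z-y\rangle. \tag{1}$$
If $Y$ is weakly compact and (a) holds, then for every $x$ the right hand side of (1) vanishes at some $z\in Y$, a solution of the *Stampacchia inequality* ([12, Ch. III, Theorem 1.4], see also [9, Section 1]).

An *$\varepsilon$-solution* of the Minty inequality on $D\subset X$ is a map $v:D\to Y$ with $G(x,v(x))\le\varepsilon$ for all $x\in D$. Let
$$N(A,\varepsilon)$$
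be the least cardinality of a partition of $X$ into sets each of which carries a norm-continuous $\varepsilon$-solution. The sets may be arbitrary. In computable analysis this measure of discontinuity is called the *basesize* of a problem [14].

Lemma 1 of [9], on which the main theorem there rests, asserts that $N(A,\varepsilon)=1$ for weakly compact $Y$. Our main result (Theorem 5) is that, on the unit ball of $\ell_2$,
$$\tfrac1{80}\,e^{\pi/(2\varepsilon)}<\max N(A,\varepsilon)<3\,e^{\pi/(2\varepsilon)},$$
where the maximum is over all $X$ and all $A$ with (a), (b) and $\|A\|\le1$. Thus the lemma is false as stated. In Hilbert space a piecewise version holds for bounded operators, and its number of pieces is determined up to an absolute factor. Section 4 treats gradients and Nash equilibria, and Section 5 treats other Banach spaces.

The examples use the matrix $(\operatorname{sign}(k-j))$, which Gossez [10] introduced into monotone operator theory. Its optimal Hilbert space factorization goes back to Mathias [13]; see also [5], and [6] for the margin $\pi/(2\log n)$ of threshold functions. Lemma 3 adapts this known factorization. The upper bound needs a different estimate, Lemma 2, because only one averaged inequality is available at each step and the thresholds vary. We combine it with a derivation of closed sets, like the one defining the *level* of a function in [14]. We know of no earlier estimates of the number of pieces for variational inequalities.

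## 2. Lemmas on piecewise continuous $\varepsilon$-solutions

The first lemma is the usual partition of unity argument, as in [7], [9].

**Lemma 1.** *Let $D\subset X$, and let $g:D\times Y\to\mathbb R\cup\{+\infty\}$ be convex in the second variable. Suppose that for every $x\in D$ there are a neighbourhood $U$ of $x$ and $z\in Y$ with $g(\cdot,z)\le\varepsilon$ on $U\cap D$. Then there is a continuous $v:D\to Y$ with $g(x,v(x))\le\varepsilon$ on $D$.*

Proof. Take a locally finite partition of unity $(p_j)$ on the metrizable space $D$, subordinated to these neighbourhoods. Let $z_j$ be the corresponding points, and put $v=\sum_jp_jz_j$. $\square$

For $n\ge2$ and $2\le k\le n$ define
$$\omega(d)=\frac1n\cot\frac{\pi d}{2n}>0\quad(1\le d<n),\qquad 
z_k=\frac{\sum_{j<k}\omega(k-j)\,y_j}{\sum_{j<k}\omega(k-j)}. \tag{2}$$
So $z_k$ is a prescribed convex combination of $y_1,\dots,y_{k-1}$.

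**Lemma 2.** *Let $\varepsilon>0$, and let $y_k,f_k$, $1\le k\le n$, lie in the unit ball of a Hilbert space $H$. Suppose that $\langle f_k-f_j,y_k-y_j\rangle\ge0$ for all $j,k$, and that*
$$\langle f_k,z_k-y_k\rangle>\varepsilon,\qquad k=2,\dots,n.$$
*Then $\log n<1+\pi/(2\varepsilon)$.*

Proof. *Step 1.* On the cyclic group $\mathbb Z_{2n}$ consider the odd function
$$h(0)=0,\qquad h(d)=\frac1{2n}\cot t_d,\quad t_d=\frac{\pi d}{2n}.$$
Convolution with $h$ has the Fourier multipliers $-is_m/(2n)$, where $s_m=\sum_{d=1}^{2n-1}\cot t_d\,\sin 2mt_d$. Sum the identity
$$\cot t\,\big(\sin(2m+2)t-\sin2mt\big)=\cos2mt+\cos(2m+2)t$$
over $t=t_d$. Since $s_0=0$, we get $s_m=2n-2m$ for $0<m<2n$. Hence this convolution is a contraction on $\ell_2(\mathbb Z_{2n};H)$ and annihilates constants.

Extend $(y_j)$ to $\mathbb Z_{2n}$ by $y_{1-j}=y_j$. For $1\le k\le n$,
$$(h*y)_k=\sum_{j=1}^nT_{kj}y_j,\qquad T_{kj}=h(k-j)+h(k+j-1),$$
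and $(h*y)_{1-k}=-(h*y)_k$. Therefore $\sum_{k=1}^n\|(h*y)_k\|^2\le n$, and every row of $T$ has sum zero. With $M_{kj}=\langle f_k,y_j-y_k\rangle$ we obtain
$$\sum_{k,j=1}^nT_{kj}M_{kj}=\sum_{k=1}^n\langle f_k,(h*y)_k\rangle\le n. \tag{3}$$

*Step 2.* Let $j<k$. The cotangent decreases on $(0,\pi)$ and $0<k-j<k+j-1<2n$, so $T_{jk}<0$. By monotonicity, $M_{jk}\le-M_{kj}$. Thus
$$T_{kj}M_{kj}+T_{jk}M_{jk}\ge(T_{kj}-T_{jk})M_{kj}=\omega(k-j)M_{kj}.$$
Now (2), (3) and the hypothesis give
$$n\ge\sum_{j<k}\omega(k-j)M_{kj}>\varepsilon\sum_{d=1}^{n-1}(n-d)\,\omega(d).$$
The function $1/t-\cot t$ increases on $(0,\pi/2]$, so $\omega(d)\ge\frac2\pi(\frac1d-\frac1n)$. Since $\sum_{d=1}^n1/d\ge\log n+\frac12$,
$$\sum_{d=1}^{n-1}(n-d)\Big(\frac1d-\frac1n\Big)=n\sum_{d=1}^n\frac1d-n-\frac{n-1}2>n(\log n-1).$$
Hence $\frac{2\varepsilon}\pi(\log n-1)<1$. $\square$

Call an operator *skew-affine* if it has the form $y\mapsto Sy+b$, where $S$ is bounded and linear and $\langle Sy,y\rangle=0$ for all $y$. Such operators satisfy (a). We identify $\mathbb R^k$ with the span of the first $k$ unit vectors $e_1,\dots,e_k$ of $\mathbb R^n$, and put $\mathbb R^0=\{0\}$.

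**Lemma 3.** *For every $n\ge1$ there are a skew-affine operator $A_n$ on $\ell_2^n$ mapping the unit ball into itself, unit vectors $w_k\in\mathbb R^k$, and a number $\varepsilon_n>\pi/(2\log(80n))$ such that*
$$A_n(w_k)\perp\mathbb R^{k-1},\qquad\langle A_n(w_k),w_k\rangle=-\varepsilon_n,\qquad k=1,\dots,n.$$

Proof. Define the skew-symmetric matrix $\Sigma$ by $\langle\Sigma e_k,e_j\rangle=\operatorname{sign}(k-j)$. Let $\zeta=e^{i\pi m/n}$ with $m$ odd, $-n<m\le n$. Since $\zeta^n=-1$, the vector $(\zeta^k)_{k=1}^n$ is an eigenvector of $\Sigma$, with eigenvalue
$$\zeta+\dots+\zeta^{n-1}=\frac{1+\zeta}{1-\zeta}=i\cot\frac{\pi m}{2n}.$$
These $n$ eigenvectors are orthogonal and have entries of modulus one. So all diagonal entries of $|\Sigma|=(\Sigma^{T}\Sigma)^{1/2}$ equal
$$L=\frac1n\sum_m\Big|\cot\frac{\pi m}{2n}\Big|\le\frac4\pi\sum_{\substack{1\le m<n\\ m\text{ odd}}}\frac1m\le\frac2\pi(\log n+2).$$
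In the polar decomposition $\Sigma=U|\Sigma|$, with $U=0$ on $\ker\Sigma$, the matrix $U$ is a real skew-symmetric contraction commuting with $|\Sigma|$. The vectors $a_k=|\Sigma|^{1/2}e_k$ therefore satisfy
$$\|a_k\|^2=L,\qquad\langle Ua_k,a_j\rangle=\operatorname{sign}(k-j).$$

In the Euclidean space $\mathbb R^n\oplus\mathbb R$ put
$$w_k=\frac{(a_k,1)}{\sqrt{L+1}},\qquad\widetilde A(a,t)=\frac{(\sqrt{L+1}\,Ua,\,-1)}{\sqrt{L+2}},\qquad\varepsilon_n=\frac1{\sqrt{(L+1)(L+2)}}.$$
Then $\|w_k\|=1$, the operator $\widetilde A$ is skew-affine and maps the unit ball into itself, and
$$\langle\widetilde A(w_k),w_j\rangle=\varepsilon_n(\operatorname{sign}(k-j)-1).$$
This matrix is triangular with non-zero diagonal, so the $w_k$ are linearly independent. Let $A_n$ be the restriction of $\widetilde A$ to their span, followed by the orthogonal projection onto that span. The Gram–Schmidt process identifies the span with $\ell_2^n$ so that $\operatorname{span}(w_1,\dots,w_k)=\mathbb R^k$. Finally,
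$$\frac1{\varepsilon_n}<L+\frac32\le\frac2\pi\Big(\log n+2+\frac{3\pi}4\Big)<\frac2\pi\log(80n).\qquad\square$$

The next lemma turns such finite configurations into a parametric problem. For $p\in\{1,2\}$, with conjugate exponent $q$, put
$$E_p=\Big(\bigoplus_{n\ge1}\ell_p^n(\ell_2)\Big)_{\ell_2}.$$
Both spaces are separable and reflexive, and $E_2$ is isometric to $\ell_2$.

**Lemma 4.** *Suppose that for every $n$ we have a skew-affine $A_n:\ell_p^n\to\ell_q^n$ mapping the unit ball into the unit ball, a number $\varepsilon_n>0$, and unit vectors $w_k\in\mathbb R^k$ of $\ell_p^n$, $1\le k\le n$, such that*
$$\langle A_n(w_k),z-w_k\rangle\ge\varepsilon_n\qquad\forall z\in\mathbb R^{k-1},\ \|z\|_p\le1. \tag{4}$$
*Let $Y$ be the unit ball of $E_p$. Then there is $A:[0,1]\times Y\to E_p^*$, skew-affine in $y$, with (b) and $\|A\|\le1$, such that*
$$N(A,\varepsilon)\ge n+1\quad\text{whenever }\varepsilon<\varepsilon_n.$$
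*If all $A_n$ are constant, then $A$ does not depend on $y$.*

Proof. *Step 1: the operator.* Let $K_n$ be the set of subsets of $\mathbb N$ with at most $n$ elements. It is a compact subset of the Cantor space $\{0,1\}^{\mathbb N}$. For $s=\{m_1<\dots<m_k\}\in K_n$ define $J_s:\mathbb R^n\to(\ell_2)^n$ and its adjoint $R_s$ by
$$J_s(t_1,\dots,t_n)=(t_1e_{m_1},\dots,t_ke_{m_k},0,\dots,0),$$
$$R_s(u_1,\dots,u_n)=(\langle u_1,e_{m_1}\rangle,\dots,\langle u_k,e_{m_k}\rangle,0,\dots,0).$$
Both are contractions for the $p$-norms and for the $q$-norms, and $R_sJ_s$ is the identity on $\mathbb R^k$. We let $J_s$ map into the $n$-th summand of $E_p$ or $E_p^*$, and let $R_s$ act on the $n$-th component of $y\in E_p$. Put
$$A(s,y)=J_sA_n(R_sy),\quad\text{so that}\quad\langle A(s,y),y'\rangle=\langle A_n(R_sy),R_sy'\rangle .$$
This operator is skew-affine and bounded by 1 on $Y$.

If $s_l\to s$ in $K_n$, then eventually $s$ is an initial segment of $s_l$, and the remaining elements of $s_l$ tend to infinity. Hence $R_{s_l}y\to R_sy$, and (b) holds on $K_n$.

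Place a homeomorphic copy of $K_n$ in $[\frac1{2n},\frac1{2n-1}]$. Let $K$ be the compact set consisting of these copies and $0$, and put $A(0,y)=0$. Then (b) holds at $0$ as well, because the $n$-th component of a fixed $y'\in E_p$ tends to zero.

Extend $A$ to $[0,1]\times Y$ affinely in $x$ on the gaps of $K$. This interpolation preserves continuity of real functions, so it preserves (b). The new operators are convex combinations of the old ones, so the other properties are preserved too.

*Step 2: every piece is discrete in $K_n$.* Let $\varepsilon<\varepsilon_n$, and let $v$ be a continuous $\varepsilon$-solution on $D\subset K_n$. Assume that $s_l\to s$ in $D$ with $s_l\ne s$. Passing to a subsequence, we may suppose that $|s_l|=k>|s|$ for all $l$. The test point $y=J_{s_l}w_k\in Y$ gives
$$\varepsilon\ge\langle A_n(w_k),R_{s_l}v(s_l)-w_k\rangle\longrightarrow\langle A_n(w_k),R_sv(s)-w_k\rangle .$$
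Since $R_sv(s)$ lies in the unit ball of $\mathbb R^{k-1}$, this contradicts (4). So $D$ is discrete in its relative topology.

*Step 3: counting.* Consider any partition of $K_n$ into discrete sets. Start with $s_0=\emptyset$. Given $s_i$ with $|s_i|=i<n$, use the fact that $s_i$ is isolated in its own piece. For large $m$, no member of $K_n$ with initial segment $s_{i+1}=s_i\cup\{m\}$ belongs to that piece. Hence $s_0,\dots,s_n$ lie in $n+1$ different pieces. $\square$

## 3. Main result

**Theorem 5.** (i) *Suppose that $X$ is metrizable, $Y$ is a non-empty closed convex subset of the unit ball of a Hilbert space, and $A$ satisfies* (a), (b) *and $\|A\|\le1$. Then*
$$N(A,\varepsilon)<3\,e^{\pi/(2\varepsilon)}\qquad\forall\varepsilon>0,$$
*and the pieces can be taken to be differences of closed sets.*

(ii) *Let $X=[0,1]$ and let $Y$ be the unit ball of $\ell_2$. There is an operator $A$, skew-affine in $y$ and satisfying* (a), (b) *and $\|A\|\le1$, such that*
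$$N(A,\varepsilon)>\tfrac1{80}\,e^{\pi/(2\varepsilon)}\qquad\forall\varepsilon>0.$$

Proof. (i) Put $F_0=X$. Let $F_{i+1}$ consist of the points $x\in F_i$ with the following property: for every neighbourhood $U$ of $x$ and every $z\in Y$ there is $x'\in U\cap F_i$ with $G(x',z)>\varepsilon$. These sets are closed. By Lemma 1, each $F_i\setminus F_{i+1}$ carries a continuous $\varepsilon$-solution.

Let $n=\lceil e^{1+\pi/(2\varepsilon)}\rceil$. It is enough to prove that $F_{n-1}=\emptyset$, since $n-1<3e^{\pi/(2\varepsilon)}$.

Assume that there is $x_1\in F_{n-1}$. Put $U_1=X$ and take any $y_1\in Y$. For $k=2,\dots,n$ we choose $y_k\in Y$, $x_k\in F_{n-k}$ and an open set $U_k\ni x_k$ as follows. Define $z_k\in Y$ from $y_1,\dots,y_{k-1}$ by (2). Since $x_{k-1}\in F_{n-k+1}$, there are $x_k\in U_{k-1}\cap F_{n-k}$ and $y_k\in Y$ with
$$\langle A(x_k,y_k),z_k-y_k\rangle>\varepsilon .$$
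By (b), the set
$$U_k=\{x\in U_{k-1}:\langle A(x,y_k),z_k-y_k\rangle>\varepsilon\}$$
is an open neighbourhood of $x_k$.

The last point $x_n$ belongs to every $U_k$. The vectors $f_k=A(x_n,y_k)$ are values of a single monotone operator, so they satisfy all the hypotheses of Lemma 2. Hence $\log n<1+\pi/(2\varepsilon)$, contrary to the choice of $n$.

(ii) The operators of Lemma 3 satisfy (4). Let $A$ be given by Lemma 4 with $p=2$. For $\varepsilon>0$ put $n=\lfloor e^{\pi/(2\varepsilon)}/80\rfloor$. If $n=0$, there is nothing to prove. Otherwise $\varepsilon\le\pi/(2\log(80n))<\varepsilon_n$, and so $N(A,\varepsilon)\ge n+1$. $\square$

**Remark 6.** Small perturbations do not remove the obstruction. Let $A$ be as in (ii). Suppose that, for each $x$, the point $v(x)$ solves the Stampacchia inequality for $A(x,\cdot)+\Gamma(x,\cdot)$, where $\Gamma$ is any map with $\|\Gamma\|\le\delta$. By (1), $v$ is a $2\delta$-solution for $A$. So every partition of $[0,1]$ into sets on which $v$ is continuous has more than $e^{\pi/(4\delta)}/80$ members.

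Theorem 2 of [9], applied with $y_0=0$ and $\varepsilon=p=2$, would give a continuous such $v$ with $\delta=8/\lambda^2$, for every $\lambda>0$. It is therefore false as stated.

The gap is in the proof of [9, Lemma 1], where the sets $S_z$ are shown to be open. The point that nearly attains
$$\sup_{y\in Y}\langle A(x_n,z)-A(x_0,z),z-y\rangle$$
depends on $n$, so weak\* convergence cannot be applied to it. That step is correct when $A(\cdot,z)$ is norm continuous.

## 4. Application to convex functions and to Nash equilibria

For gradients, the minimum value can be used to define the pieces. This reduces their number from exponential to linear in $1/\varepsilon$.

**Theorem 7.** (i) *Suppose that $X$ is metrizable, $Y$ is the unit ball of a Banach space, and each $f(x,\cdot)$ is convex and Gâteaux differentiable on $Y$. Let $A=f'_y$ satisfy* (b) *and $\|A\|\le1$. Then for every $\varepsilon>0$ there is a partition of $X$ into at most $\lceil1/\varepsilon\rceil$ sets, each carrying a continuous map $v$ into $Y$ with*
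$$f(x,v(x))\le\inf_{y\in Y}f(x,y)+\varepsilon .$$
*In particular, $N(A,\varepsilon)\le\lceil1/\varepsilon\rceil$.*

(ii) *Let $Y$ be the unit ball of $\ell_2$. There is a weakly continuous $a:[0,1]\to Y$ such that, for $f(x,y)=\langle a(x),y\rangle$, we have $N(f'_y,\varepsilon)=\lceil1/\varepsilon\rceil$ for all $\varepsilon>0$.*

Proof. (i) After subtracting $f(x,0)$ we have $f(x,y)=\int_0^1\langle A(x,ty),y\rangle\,dt$. By dominated convergence, $f(\cdot,y)$ is continuous. Also $m(x)=\inf_Yf(x,\cdot)\in[-1,0]$.

On $D_0=\{m\ge-\varepsilon\}$ take $v=0$. The rest of $X$ is the union of the sets
$$D_i=\{-(i+1)\varepsilon\le m<-i\varepsilon\},\qquad1\le i<\lceil1/\varepsilon\rceil .$$
The open sets $\{x:f(x,z)<-i\varepsilon\}$, $z\in Y$, cover $D_i$. So Lemma 1 applies on $D_i$ to $g=f-m$. The last assertion follows from convexity, which gives $G(x,z)\le f(x,z)-m(x)$.

(ii) Let $A_n$ be the constant $-b$, where $b=\frac1n(\sqrt1,\sqrt3,\dots,\sqrt{2n-1})$. The projection of $b$ onto $\mathbb R^k$ has norm $k/n$. Let $w_k$ be this projection, normalized. For $z$ in the unit ball of $\mathbb R^{k-1}$,
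$$\langle-b,z-w_k\rangle\ge-\frac{k-1}n+\frac kn=\frac1n .$$
Apply Lemma 4 with $p=2$ and $\varepsilon_n=1/n$. For $\varepsilon<1$ the choice $n=\lceil1/\varepsilon\rceil-1$ gives the lower bound. For $\varepsilon\ge1$ it is trivial. $\square$

Part (ii) contradicts [9, Theorem 7], which with $y_0=0$, $\varepsilon=p=2$ and $\lambda=3$ would give $N(f'_y,8/9)=1$. Thus differentiability cannot replace equi-lower semicontinuity, even for linear functions.

The failure of continuity also affects the existence of equilibria.

**Example 8.** Let the first player choose $y$ in the unit ball of $\ell_2$, and the second choose $t\in[-1,1]$. Put $w(t)=0$ for $t\le0$ and $w(1/l)=e_{l+1}$ for $l\ge1$, and join consecutive unit vectors by quarter circles. Then $w$ is weakly continuous. Define the players' operators by
$$B_1(y,t)=-e_1-\sqrt3\,w(t),\qquad B_2(y,t)=\tfrac34-\langle y,e_1\rangle .$$
Each is constant in its player's own variable and weakly continuous in the other. So the hypotheses of [9, Theorem 4] hold.

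*There is no pair $(y,t)$ such that, for all strategies $y'$ and $t'$,*
$$\langle B_1(y,t),y-y'\rangle\le\tfrac1{50},\qquad B_2(y,t)(t-t')\le\tfrac1{50}.$$

Indeed, let $u=-B_1/\|B_1\|$. Since $\|B_1\|\ge1$, the first inequality with $y'=u$ gives
$$\|y-u\|^2\le2(1-\langle u,y\rangle)\le\tfrac1{25}.$$
If $t\le0$, then $\langle u,e_1\rangle=1$, so $B_2\le-\frac1{20}$, and $t'=1$ violates the second inequality. If $t>0$, then $\langle u,e_1\rangle=\frac12$, so $B_2\ge\frac1{20}$, and $t'=-1$ violates it.

Hence [9, Corollary 5(b)] fails, and with it the non-compact case of [9, Theorem 4].

## 5. Other Banach spaces

We first identify the sets on which one piece is enough, in the smooth spaces considered in [9]. The necessity part is the standard argument that limited sets in such spaces are relatively compact.

**Proposition 9.** *Let $E$ have a Gâteaux differentiable norm, and let $Y$ be weakly compact. Then $N(A,\varepsilon)=1$ for all metrizable $X$, all $A$ with* (a), (b) *and all $\varepsilon>0$ if and only if $Y$ is norm compact.*

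Proof. Let $Y$ be compact, and let $z$ solve the Stampacchia inequality at $x$. If $x_l\to x$, the sequence $A(x_l,z)$ is weak\* convergent, hence bounded, hence uniformly convergent on $Y$. By (1), $G(\cdot,z)\le\varepsilon$ near $x$. Now apply Lemma 1.

If $Y$ is not compact, there are $r>0$ and $y_l\in Y$ with $\operatorname{dist}(y_l,\operatorname{span}\{y_j:j<l\})>r$. Choose norm-one functionals $f_l$ vanishing at $y_1,\dots,y_{l-1}$, with $f_l(y_l)>r$. The dual ball of a Gâteaux smooth space is weak\* sequentially compact [11], so we may assume that $f_l\to f$ weak\*. Then $f(y_j)=0$ for all $j$.

On $X=\{0\}\cup\{1/l:l\ge1\}$ put $A(1/l,y)=f-f_l$ and $A(0,y)=0$. For every continuous $v:X\to Y$,
$$G(1/l,v(1/l))\ge\langle f-f_l,v(1/l)-y_l\rangle\ge r-o(1).$$
Thus $N(A,r/2)>1$. $\square$

In particular, the Ky Fan type inequality [9, Theorem 10], which concerns compact sets, is not affected.

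The remaining two examples lie in separable spaces. These have equivalent Gâteaux differentiable norms, so the examples fall within the setting of [9].

**Proposition 10.** *Let $Y$ be the unit ball of the separable reflexive space $E_1$. There is $A:[0,1]\times Y\to E_1^*$, skew-affine in $y$, with* (b) *and $\|A\|\le1$, such that $N(A,\varepsilon)=\aleph_0$ for $0<\varepsilon<\frac12$.*

Proof. With $\Sigma$ as in Lemma 3, put $A_n(w)=\frac12(\Sigma w-(1,\dots,1))$. This operator maps the unit ball of $\ell_1^n$ into that of $\ell_\infty^n$. It satisfies (4) with $w_k=e_k$ and $\varepsilon_n=\frac12$. By Lemma 4, no finite number of pieces suffices.

On the other hand, each $G(x,\cdot)$ is 1-Lipschitz and vanishes at a solution. So for a dense sequence $(z_l)$ in $Y$, the sets $\{x:G(x,z_l)\le\varepsilon\}$ cover $[0,1]$. $\square$

For exact solutions of perturbed problems, even countably many pieces may be too few. The diagonal argument below is of the kind used for Pawlikowski's function [2].

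**Theorem 11.** *Let $E=\ell_1(\ell_2)$ and $Y=\{(y_i):\|y_i\|\le2^{-i}\ \forall i\}$. The set $Y$ is convex and weakly compact, and there is a weak\*-continuous map $a$ from $[0,1]$ into the unit ball of $E^*$ with the following property. Suppose that $v:[0,1]\to Y$ and $g:[0,1]\to E^*$ are any maps such that*
$$\|g(x)\|<1,\qquad\langle a(x)+g(x),v(x)-y\rangle\le0\qquad\forall x\in[0,1],\ \forall y\in Y. \tag{5}$$
*Then $[0,1]$ is not a countable union of sets $D$ for which $v|_D$ is continuous.*

The bound on $g$ is optimal, since for $g=-a$ every constant $v$ is a solution.

Proof. Every element of $E^*=\ell_\infty(\ell_2)$ acts on $Y$ by a uniformly convergent series. So the weak topology of $Y$ is the product of the weak topologies of its factors, and $Y$ is weakly compact.

Embed the zero-dimensional compact metrizable space $P=(\mathbb N\cup\{\infty\})^{\mathbb N}$ in $[0,1]$. Put $e_\infty=0$ and
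$$a(\xi)=-(e_{\xi_1},e_{\xi_2},\dots),\qquad\xi\in P .$$
For $y\in E$ the series $\sum_i\langle e_{\xi_i},y_i\rangle$ converges uniformly on $P$ and has continuous terms. So $a$ is weak\*-continuous. Extend it affinely on the gaps of $P$, and as a constant on each end interval.

Assume that $P$ is covered by sets $D_1,D_2,\ldots\subset P$ on each of which $v$ is continuous. After a countable refinement we may assume that $\sup_{D_l}\|g\|<1$ for every $l$. Fix $D=D_l$ and let $\delta=\sup_D\|g\|$.

If $\eta\in D$ and $\eta_i=j<\infty$, then (5) forces
$$v_i(\eta)=2^{-i}\frac{e_j-g_i(\eta)}{\|e_j-g_i(\eta)\|},\qquad\text{so}\quad\langle v_i(\eta),e_j\rangle\ge2^{-i-1}(1-\delta).$$
This cannot hold along a sequence converging in $D$ for which $j\to\infty$, because $v_i$ is norm continuous on $D$ and $e_j\to0$ weakly. Consequently:

(∗) if $\xi\in D$ and $\xi_i=\infty$, then $\eta_i=\infty$ for all $\eta\in D$ near $\xi$.

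For a finite word $\sigma$, let $[\sigma]$ be the set of points of $P$ beginning with $\sigma$. We claim that $\sigma$ has a proper extension $\sigma'$ with $[\sigma']\cap D=\emptyset$.

Let $\sigma$ have length $i-1$. If $[(\sigma,\infty)]$ misses $D$, take $\sigma'=(\sigma,\infty)$. Otherwise choose $\xi\in[(\sigma,\infty)]\cap D$. Take a basic neighbourhood of $\xi$ as in (∗), restricting only the first $m\ge i$ coordinates. Let $\sigma'$ be $(\xi_1,\dots,\xi_m)$ with $\xi_i$ replaced by a large integer. Then $[\sigma']$ lies in that neighbourhood, and by (∗) it misses $D$. This proves the claim.

Apply the claim successively to $D_1,D_2,\dots$. The resulting words define a point of $P$ lying in no $D_l$, a contradiction. $\square$

The upper bound in Theorem 5 concerns Minty $\varepsilon$-solutions only, and we do not know the answer to the following.

**Open question.** *Under the assumptions of Theorem 5* (i)*, is there for every $\delta>0$ a monotone perturbation of norm at most $\delta$ whose Stampacchia inequality has an exact solution that is continuous on each of countably many sets covering $X$?*
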